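# Edge-Projection Cuts on Padded Graphs Are as Strong as Extended Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the strength of edge projection, a method for generating rank inequalities for the stable set polytope. We pad a graph with isolated and universal nodes, which act as the constants 1 and 0. If all strongly projectable edges may be used, every valid bound on the stability number then follows from a single anti-projected clique inequality. The amount of padding needed is polynomially equivalent to the size of a shortest extended resolution proof of the bound. Consequently, one edge-projection cut can replace an exponentially long Branch & Cut proof with Chvátal–Gomory cuts. Moreover, no polynomially separable class of valid inequalities contains all edge-projection cuts, unless Blum integers can be factored by polynomial-size circuits. In contrast, the restricted projection rule used in practice never improves the clique cover bound by more than a factor of two.

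**Keywords** maximum stable set problem · edge projection · separation algorithm · Branch and Cut · extended resolution

## 1 Introduction

This paper studies which bounds for the stable set problem can be obtained by edge projection. Let $G=(V,E)$ be a simple graph with $n\ge1$ nodes. A set of pairwise nonadjacent nodes is *stable*, $\alpha(G)$ is the largest size of such a set, and $P_{STAB}(G)$ is the convex hull of the incidence vectors of the stable sets. We write $x(W)=\sum_{v\in W}x_v$.

Edge projection is due to Mannino and Sassano (1996). Rossi and Smriglio (2001) made it a separation heuristic: edges are projected repeatedly, a clique is found in the smaller graph, and its inequality is anti-projected. Rebennack et al. (2011) studied the polyhedral properties of the method. In their solver it was much more useful than mod-$k$ cuts and local cuts, although their separation is not exact. Corrêa et al. (2018) developed related procedures based on cliques.

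Two questions arise from this work. The first is how strong the cuts can be. The second is whether the heuristic can be replaced by an exact routine. The hardness of clique separation does not settle this, because the clique inequalities lie in a larger class that can be handled in polynomial time, the one defining the theta body (Grötschel et al. 1988).

We answer both questions in terms of extended resolution. This proof system is polynomially equivalent to Extended Frege (Cook and Reckhow 1979), and no superpolynomial lower bound is known for it. Add $t$ isolated and $2(n+t)$ universal nodes to $G$, and let $\alpha(G)\le k\le n$. We prove that the rank inequality on all nodes with right-hand side $k+t$ is an edge-projection cut for large $t$. The least such $t$ is, up to a polynomial in it and $n$, the size of a shortest extended resolution proof of $\alpha(G)\le k$ (Theorem 2). The procedure is the original one: it never creates a node, undoes a projection or branches.

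Padded graphs are ordinary instances, so this has consequences for the method in general. A polynomial-time bound as strong as all edge-projection cuts exists if and only if extended resolution is weakly automatable, which would make Blum integers easy to factor (Theorem 3 and Corollary 1). Without any assumption, the cuts can be exponentially stronger than Branch & Cut with Chvátal–Gomory cuts, and no small linear extended formulation implies all of them (Theorems 4 and 5). These results concern the existence of cuts and do not provide a heuristic for finding them.

The closest earlier theorem is the equivalence of the Hajós calculus for graph coloring with Extended Frege (Pitassi and Urquhart 1995). Krajíček (2026) relates Extended Frege to circuit rewriting. Buss and Thapen (2021) use padding to simulate extension variables. For stable sets, the struction (Ebenegger et al. 1984) always determines $\alpha(G)$ but creates nodes as it runs, and Figiel et al. (2022) apply reduction rules backwards as well as forwards.

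Section 2 develops the graph operations that we need, and Section 3 proves the main theorem. Consequences and limits follow in Section 4, and Section 5 concludes.

## 2 Edge-Projection Cuts

In this section, we define the cuts (Section 2.1), reduce their construction to two moves (Section 2.2) and combine these moves into stronger rules (Section 2.3).

The neighborhood of a node or node set is denoted by $\Gamma(\cdot)$. Cliques may have fewer than two nodes. A set $X$ is *complete* to $Y$ if the two sets are disjoint and every node of $X$ is adjacent to every node of $Y$. We write $G+H$ for the disjoint union and $tK_1$ for $t$ isolated nodes.

### 2.1 Projection and Padding

For an edge $e=uv$ let
$$\Gamma_{uv}=\Gamma(u)\cap\Gamma(v),\quad D_e=\Gamma_{uv}\cup\{u,v\},\quad A_e=\Gamma(u)\setminus D_e,\quad B_e=\Gamma(v)\setminus D_e .$$
The *projection* $G|e$ arises by deleting $D_e$ and making $A_e$ complete to $B_e$. The added edges are called *false*. The edge $e$ is *strongly projectable* if every induced subgraph containing $u$ and $v$ has a maximum stable set that meets $\{u,v\}$. The three conditions below say that $e$ is not the central edge of an induced diamond, bull or double fork.

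**Theorem 1** (Rossi and Smriglio 2001) *The edge $e=uv$ is strongly projectable if and only if*

1. *$\Gamma_{uv}$ is a clique,*
2. *no stable set meets each of $\Gamma_{uv}$, $A_e$ and $B_e$, and*
3. *no stable set has two nodes in $A_e$ and two nodes in $B_e$.*

**Lemma 1** *Let $e$ be strongly projectable and let $S$ be stable in $G$. Then removing at most one node from $S$ gives a stable set of $G|e$.*

*Proof* The set $D_e$ is a clique. If $S$ contains a node of $D_e$, then $S$ misses $A_e$ or $B_e$, and we remove that node. Otherwise one of $S\cap A_e$ and $S\cap B_e$ has at most one node, and we remove this set. ∎

**Definition 1** The inequality $x(W)\le r$ is an *edge-projection cut* of $G$ if $G[W]$ can be turned into a complete graph by $r-1$ projections of strongly projectable edges and any number of edge deletions, in any order.

Such a cut is valid by Lemma 1. These are the inequalities obtained from a clique inequality by iterated anti-projection, where each step adds $D_e$ to the support and 1 to the right-hand side. Indeed, a sequence on $G$ restricts to the final support $W$, and a sequence on $G[W]$ can be run on $G$ after deleting the edges that leave $W$.

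Not every rank inequality arises in this way. In the line graph of $K_5$, every edge is the central edge of a diamond, and deleting any edge raises the stability number from 2 to 3. Hence $x(V)\le2$ is not an edge-projection cut.

**Definition 2** The *padded graph* $G^{(t)}$ is obtained from $G+tK_1$ by adding $2(n+t)$ nodes, each adjacent to all other nodes. The nodes of $tK_1$ are called *ones* and the universal nodes *zeros*.

We have $\alpha(G^{(t)})=\alpha(G)+t$. Fixing the ones to 1 and the zeros to 0 gives a face of $P_{STAB}(G^{(t)})$ that is a copy of $P_{STAB}(G)$.

### 2.2 Two Moves

A *move* is one of the following operations:

- *Deletion.* Delete the nodes of a clique.
- *Join.* Choose disjoint node sets $A$ and $B$ such that no stable set has two nodes in each, and make $A$ complete to $B$.

Let $\rho(G)$ be the least number of moves that remove all nodes of $G$. A move lowers the stability number by at most one. Thus $\rho(G)$ lies between $\alpha(G)$ and the clique cover number.

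**Lemma 2** *If $\rho(G+tK_1)\le r\le n+t$, then $x(V(G^{(t)}))\le r$ is an edge-projection cut of $G^{(t)}$.*

*Proof* Appending deletions of the empty clique, we may assume that there are exactly $r$ moves and that the last one is a deletion. Reserve two zeros $u_i,v_i$ for move $i$. Keep the edges $u_iv_i$ and delete all other edges between reserved zeros. If move $i$ joins $A$ and $B$, delete edges so that the neighborhoods of $u_i$ and $v_i$ in $G+tK_1$ are $A$ and $B$. If it deletes a clique $K$, let both neighborhoods be $K$.

Now project $u_1v_1,\dots,u_{r-1}v_{r-1}$ in this order. The unreserved zeros are still universal, so they do not affect the conditions of Theorem 1, and they disappear in the first projection. By induction, $u_iv_i$ satisfies these conditions at its turn, and its projection carries out move $i$. No later reserved zero is deleted or receives a false edge. The final graph is complete. ∎

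We write $G\preceq_t H$ if at most $t$ moves turn $G+tK_1$ into a graph isomorphic to an induced subgraph of $H$. The number $t$ is the *cost*, and we omit it when it is counted separately. A sequence of moves restricts to every induced subgraph, and an isolated node can be deleted in one move. This gives

$$G\preceq_t H\preceq_{t'}L\ \Longrightarrow\ G\preceq_{t+t'}L,\qquad G\preceq_tH\ \Longrightarrow\ G+L\preceq_tH+L,\tag{1}$$
$$G+jK_1\preceq_t H+jK_1\ \Longrightarrow\ G\preceq_{t+j}H,\tag{2}$$
$$G\preceq_t kK_1\ \Longrightarrow\ \rho(G+t'K_1)\le k+t'\ \text{ for all }t'\ge t.\tag{3}$$

### 2.3 Derived Rules

Let $X$ be complete to $Y$ and let $w\notin X\cup Y$. To *split $w$ along $(X,Y)$* is to replace $w$ by two adjacent nodes $w_X$ and $w_Y$, whose other neighbors are $\Gamma(w)\cup X$ and $\Gamma(w)\cup Y$, respectively. This reverses the magnet reduction (see Hertz and de Werra 2009). Although moves never create nodes, they can perform a split by using up isolated nodes.

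**Lemma 3** *If $H$ arises from $G$ by a split, then $G\preceq_3H$.*

*Proof* Add isolated nodes $p,q,r$. First join $X\cup\{p\}$ and $Y\cup\{q\}$. This is a move, because a set with two nodes on each side meets both $X$ and $Y$. Now $p$ is adjacent to $Y\cup\{q\}$ and $q$ to $X\cup\{p\}$.

Next join $\{p,q,w\}$ and $\Gamma(w)\cup\{r\}$. A stable pair in the first set contains $w$, and every pair in the second contains a neighbor of $w$. So this is a move as well. Finally delete the clique $\{w,r\}$. The result is $H$, with $w_X=q$ and $w_Y=p$. ∎

The next rule amounts to deleting edges and twins, two operations studied by Lévêque and de Werra (2012).

**Lemma 4** *Suppose that $\varphi:V(G)\to V(H)$ maps distinct nonadjacent nodes to distinct nonadjacent nodes. Then $G\preceq H$ at cost $2|V(H)|$.*

*Proof* Let a clique $K$ be complete to a set $N$. Add isolated nodes $p,q$, join $K\cup\{p\}$ and $N\cup\{q\}$, and delete the clique $K\cup\{q\}$. At cost 2, this replaces $K$ by one node with neighborhood $N$.

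The fibers $\varphi^{-1}(h)$ are cliques, and the fibers of adjacent nodes are complete to each other. For each $h\in V(H)$ in turn, replace its fiber as above, where $N$ is the union of the current fibers of the neighbors of $h$. Both properties are preserved, and the final graph is $H$. ∎

We can now replace one subgraph by another in any surrounding graph. The hypothesis is a one-sided form of the usual criterion for a local reduction rule (see Fellows et al. 2018).

**Lemma 5** *Let $I\subseteq V(G)$ and $J\subseteq V(H)$ be such that $G-I=H-J$, and let $B$ be the node set of this common graph. Suppose that for every stable set $\sigma\subseteq I$ of $G$ there is a stable set $\tau\subseteq J$ of $H$ with*
$$|\tau|\ge|\sigma|\quad\text{and}\quad\Gamma_H(\tau)\cap B\subseteq\Gamma_G(\sigma).$$
*Then $G\preceq H$ at cost at most $3\sum_\sigma|\sigma|+2|V(H)|$, where $\sigma$ runs over the stable subsets of $I$.*

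*Proof* Let $I=\{r_1,\dots,r_m\}$. For $0\le j\le m$ we define a graph $G_j$. Its nodes are those of $B$ and the pairs $(w,T)$ such that some stable $\sigma\subseteq I$ satisfies $w\in\sigma$ and $\sigma\cap\{r_1,\dots,r_j\}=T$. The edges inside $B$ are those of $G$. The neighbors of $(w,T)$ in $B$ are the nodes of $\Gamma_G(T\cup\{w\})\cap B$. Two pairs $(w,T)$ and $(w',T')$ are adjacent if $T\ne T'$ or $ww'\in E(G)$. Thus $G_0$ is isomorphic to $G$.

*First step.* We obtain $G_{j+1}$ from $G_j$ by splits. Let $r=r_{j+1}$. Let $X$ consist of the nodes $(r,T)$. Let $Y$ consist of $\Gamma_G(r)\cap B$ and the nodes $(w,T)$ for which $T\cup\{w\}$ contains a neighbor of $r$. Then $X$ is complete to $Y$. Indeed, if $(r,T)\in X$ and $(w,T)\in Y$ have the same second entry, then $T\cup\{r\}$ is stable and so $w$ is adjacent to $r$. The other cases hold by definition.

For every remaining pair $y=(w,T)$, we have $w\neq r$ and the set $T\cup\{w,r\}$ is stable. Split these pairs one at a time along $(X,Y)$. Name the node $y_Y$ as $(w,T\cup\{r\})$ and add it to $X$. Name $y_X$ as $(w,T)$ and add it to $Y$. The set $X$ stays complete to $Y$. At the end, rename each original node $(r,T)$ of $X$ as $(r,T\cup\{r\})$. All edges between $X$ and $Y$ are present, and all other adjacencies are inherited from $G_j$. This is $G_{j+1}$.

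*Second step.* Outside $B$, the nodes of $G_m$ are the pairs $(w,\sigma)$ with $w\in\sigma$. Each split adds one node, so at most $\sum_\sigma|\sigma|$ splits were used. Map $B$ identically, and map the pairs with second entry $\sigma$ injectively into the corresponding $\tau$. Nonadjacent pairs have the same second entry. A node of $B$ that is not adjacent to $(w,\sigma)$ has no neighbor in $\tau$. Hence Lemma 4 applies. ∎

## 3 Extended Resolution

In this section, we prove the main theorem. We translate refutations into moves (Section 3.1), pass from formulas to arbitrary graphs (Section 3.2) and prove the converse (Section 3.3).

A *clause* is a set of literals and a *formula* is a list of clauses. An *extended resolution refutation* of $F$ starts with $F$ and appends clauses until the empty clause appears. Two steps are allowed:

- *Resolution.* For two clauses $C\ni y$ and $C'\ni\neg y$ of the list, append $(C\setminus\{y\})\cup(C'\setminus\{\neg y\})$.
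- *Extension.* For literals $a,b$ and a new variable $y$, append $\{\neg y,a\}$, $\{\neg y,b\}$ and $\{y,\neg a,\neg b\}$.

The *size* is the number of clauses plus the number of literal occurrences, including those of $F$.

We encode bounds on the stability number in the standard way. The formula $F(G,k)$ has variables $y_{i,v}$ for $1\le i\le k+1$ and $v\in V$. Its *long* clauses are $\{y_{i,v}:v\in V\}$, one for each $i$. Its *short* clauses are $\{\neg y_{i,v},\neg y_{j,w}\}$ for $i<j$ and $v=w$ or $vw\in E$. It is unsatisfiable exactly if $\alpha(G)\le k$.

### 3.1 Clause Graphs

The *clause graph* $Z(F)$ has a clique $K_C$ for each clause $C$ of the list $F$. This clique consists of one node labeled $\ell$ for each $\ell\in C$ and of a *default node* $d_C$. Nodes with complementary labels are adjacent. One further node $z$ is adjacent to all default nodes. Without $z$ and the default nodes, this is the construction of Karp (1972).

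If $F$ has $m$ clauses, then $\alpha(Z(F))$ is $m+1$ when $F$ is satisfiable and $m$ otherwise. A default node has no neighbor outside its clique except $z$. This allows each inference to be checked locally.

**Proposition 1** *If $F$ has $m$ clauses and an extended resolution refutation of size $s$, then $Z(F)\preceq mK_1$ at cost $O(s^2)$.*

*Proof* Before each extension step, append the tautologies $\{a,\neg a\}$ and $\{b,\neg b\}$. The size remains $O(s)$. We show that
$$Z(F')+jK_1\preceq Z(F'')\tag{4}$$
whenever one step appends $j$ clauses to a list $F'$ and produces $F''$.

*Case 1: a tautology $\{a,\neg a\}$.* Split the isolated node along the sets of nodes labeled $a$ and $\neg a$. The result is $Z(F'')$ without the new default node. The cost is 3.

*Case 2: a resolvent $R$ of $C$ and $C'$.* Let $p$ be the isolated node. We apply Lemma 5 with
$$I=\{z,p\}\cup K_C\cup K_{C'},\qquad J=\{z\}\cup K_C\cup K_{C'}\cup K_R.$$
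If $|\sigma|\le3$, take $\tau=\{d_C,d_{C'},d_R\}$, which has no neighbor in $B$. Otherwise $\sigma$ consists of $z$, $p$ and one labeled node from each of $K_C$ and $K_{C'}$. The two labels are not complementary, so one of them, say $\ell$, belongs to $R$. Obtain $\tau$ by replacing $p$ with the node of $K_R$ labeled $\ell$. This set is stable. The neighbors of the new node in $B$ are labeled $\neg\ell$, so they are neighbors of $\sigma$.

Since $|C|,|C'|\le|R|+1$, the set $I$ has $O((|R|+1)^2)$ stable subsets. The cost is $O(s+(|R|+1)^2)$.

*Case 3: an extension.* Let $I$ consist of $z$, the cliques of the two tautologies and the three isolated nodes. In $J$, the isolated nodes are replaced by the three new cliques. If $|\sigma|\le5$, let $\tau$ consist of the five default nodes of $J$.

Otherwise $\sigma$ contains $z$ and a labeled node of each tautology. These labels give consistent truth values to $a$ and $b$. Set $y=a\wedge b$, and replace the isolated nodes of $\sigma$ by one node with a true label from each new clique. The resulting set $\tau$ is stable. Each new label either occurs in $\sigma$ or is a literal of $y$, and $y$ does not occur in $B$. So Lemma 5 applies, at cost $O(s)$.

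The costs add up to $O(s^2)$. Let the final list have $m'$ clauses. The clique of the empty clause is a single default node, to which we may add $z$. Thus the final graph is partitioned into $m'$ cliques, and Lemma 4 maps it to $m'K_1$. By (1) and (4), we have $Z(F)+(m'-m)K_1\preceq m'K_1$. The claim follows from (2). ∎

### 3.2 Arbitrary Graphs

**Proposition 2** *Let $k\ge1$. If $F(G,k)$ has an extended resolution refutation of size $s$, then $G\preceq kK_1$ at cost $O(ns^2)$.*

*Proof* Let $F=F(G,k)$ have $m$ clauses, and note that $kn\le s$.

*First step.* Take the clause graph of the long clauses alone. Denote its nodes by $(i,v)$, $d_i$ and $z$. For each short clause $\{\neg y_{i,v},\neg y_{j,w}\}$, add the edge between $(i,v)$ and $(j,w)$. Call this graph $M$.

For each short clause, split a new isolated node along the two ends of the corresponding edge. We obtain $Z(F)$ without the default nodes of the short clauses and with some additional edges. Lemma 4 gives $M+(m-k-1)K_1\preceq Z(F)$ at cost $O(s)$. By Proposition 1 and (2),
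$$M\preceq(k+1)K_1\quad\text{at cost }O(s^2).\tag{5}$$

*Second step.* For $U\subseteq V$, let $G_U$ have the nodes of $U$ and the nodes $(i,v)$ with $1\le i\le k$ and $v\in V\setminus U$. We say that $v$ and $(i,v)$ *represent* $v$. Let $L_i$ be the set of pairs with first entry $i$. Two nodes are adjacent if they lie in the same $L_i$ or represent equal or adjacent nodes of $G$. We claim that for $w\in U$,
$$G_U+(k+1)K_1\preceq G_{U\setminus\{w\}}+M\quad\text{at cost }O(kn).\tag{6}$$

We use the following way to *copy* a clique $L$. Start with an isolated node $d$. For each $y\in L$ in turn, split $d$ along $(\{y\},\Gamma(y))$. The node made adjacent to $y$ is again called $d$, and the node made adjacent to $\Gamma(y)$ is called $y'$. The split is allowed, since the neighbors of $d$ are only the nodes treated earlier and their copies. At the end, $d$ and the copies form a clique, and $d$ is adjacent to all of $L$. Copies of adjacent nodes are adjacent, even if they come from different cliques: the earlier copy is a neighbor of the node copied later.

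Copy $L_1,\dots,L_k$, and call the final nodes $d_1,\dots,d_k$. Then, for $i=1,\dots,k$, split $w$ along $(L_i,\{d_i\})$. The node made adjacent to $L_i$ is called $(i,w)$, and the other is again called $w$. After the last split, rename $w$ as $z$. Finally copy the clique $\{z\}$, obtaining $z'$ and $d_{k+1}$.

The nodes $(i,w)$ are mutually adjacent. Each is adjacent to $L_i$ and to the former neighbors of $w$. Hence all edges of $G_{U\setminus\{w\}}$ are present, and we map its nodes identically.

Map the other nodes into $M$ by
$$(i,v)'\mapsto(i,v),\qquad z'\mapsto(k+1,w),\qquad d_i\mapsto d_i,\qquad z\mapsto z .$$
The node $z$ is adjacent to every $d_i$. If $vw\in E$, then $(i,v)'$ was adjacent to $w$ and is therefore adjacent to $z'$. Together with the properties of copies, this shows that every edge of $M$ between two images is present between their preimages. The whole map is injective, so Lemma 4 proves (6).

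*Third step.* By (5), (6) and (2), we have $G_U\preceq G_{U\setminus\{w\}}$ at cost $O(s^2)$. Apply this $n$ times, starting with $G_V=G$. The graph $G_\emptyset$ is partitioned into the $k$ cliques $L_i$, and Lemma 4 maps it to $kK_1$. ∎

### 3.3 The Equivalence

**Proposition 3** *If $x(V)\le r$ is an edge-projection cut of $G$, then $F(G,r)$ has an extended resolution refutation of size polynomial in $n$.*

*Proof* We may argue in Extended Frege. We follow the sequence of Definition 1, which has fewer than $n$ projections. Deleting an edge only removes clauses from the formula. For a complete graph $K$, the formula $F(K,1)$ has a resolution refutation of polynomial size. It therefore suffices to derive $F(H|e,j-1)$, on newly defined variables, from $F(H,j)$ in polynomial size whenever $e$ is strongly projectable in $H$.

Say that *position* $i$ *holds* $v$ if $v$ is the first node with $y_{i,v}$ true. The clauses imply that each of the $j+1$ positions holds exactly one node, and that these nodes are distinct and nonadjacent. An *obstruction* is a single position holding a node of $D_e$, or a pair of positions holding a node of $A_e$ and a node of $B_e$. A position is *removable* if it belongs to every obstruction. All these notions are expressed by formulas of polynomial size.

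Suppose that no position is removable. Then there is an obstruction, and each of its positions is avoided by some other obstruction. This gives at most three obstructions without a common position. By Lemma 1, their at most six positions cannot hold distinct, pairwise nonadjacent nodes. There are polynomially many choices of these positions and nodes, and each contradicts a short clause or the uniqueness of the node held. Thus a case distinction of polynomial size proves that a removable position exists.

Define the new variables by dropping the first removable position and renumbering the others. No obstruction remains. Each clause of $F(H|e,j-1)$ follows by distinguishing which position was dropped. ∎

**Theorem 2** *There is a constant $c$ with the following property. Let $G$ have $n$ nodes, let $1\le k\le n$ and $t\ge0$ be integers, and consider the inequality*
$$x(V(G^{(t)}))\le k+t.\tag{7}$$

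*(a) If $\alpha(G)\le k$ and $G$ has $\nu$ stable sets, then (7) is an edge-projection cut of $G^{(t)}$ for all $t\ge5k\nu$.*

*(b) If $F(G,k)$ has an extended resolution refutation of size $s$, then (7) is an edge-projection cut of $G^{(t)}$ for all $t\ge cns^2$.*

*(c) If (7) is an edge-projection cut of $G^{(t)}$, then $F(G,k)$ has an extended resolution refutation of size polynomial in $n+t$.*

*Proof* For (a), Lemma 5 with $I=V$ and $H=kK_1$ gives $G\preceq kK_1$ at cost at most $3k\nu+2k$. For (b), Proposition 2 gives the same relation at cost $O(ns^2)$. In both cases we conclude with (3) and Lemma 2.

For (c), Proposition 3 gives a refutation of $F(G^{(t)},k+t)$. Substitute constants so that the last $t$ positions hold the $t$ ones and the other positions use only nodes of $G$. The clauses that remain are those of $F(G,k)$. ∎

Part (a) also covers general inequalities. Let $a^\top x\le b$ define a facet of $P_{STAB}(G)$, with $a\ge0$ integral. Replace each node $v$ by $a_v$ nonadjacent copies with the same neighbors. The new graph has stability number $b$. Hence the facet is obtained from one edge-projection cut of a padding of this graph by fixing the constants and identifying the variables of the copies.

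## 4 Consequences and Limits

In this section, we discuss exact separation (Section 4.1), compare the cuts with other tools (Section 4.2) and show which ingredients cannot be omitted (Section 4.3).

### 4.1 Separation

Extended resolution is *weakly automatable* if some polynomial-time algorithm, given $F$ and a number $s$ in unary, accepts when $F$ has a refutation of size at most $s$ and rejects when $F$ is satisfiable.

**Theorem 3** *The following statements are equivalent.*

1. *Extended resolution is weakly automatable.*
2. *There is a polynomial-time computable bound $\beta(G)\ge\alpha(G)$ such that $\beta(G)\le r$ whenever $x(V)\le r$ is an edge-projection cut of $G$.*
3. *There is a polynomial-time computable function $\beta'$ with $\alpha(G)\le\beta'(G)\le\rho(G)$ for all $G$.*

*Proof* Assume the first statement, and let $s$ be the size bound of Proposition 3. Let $\beta(G)$ be the least $r\le n$ for which the algorithm accepts $F(G,r)$ and $s$, or $n$ if there is none. An accepted formula is unsatisfiable, so the second statement holds.

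Given $\beta$, put $\beta'(G)=\beta(G^{(0)})$. Lemma 2 yields the third statement.

Given $\beta'$, a formula $F$ with $m$ clauses and a number $s$, let $t=O(s^2)$ be the cost bound of Proposition 1. Put $H=Z(F)+tK_1$. If $F$ is satisfiable, then $\alpha(H)=m+t+1$. If $F$ has a refutation of size at most $s$, then $\rho(H)\le m+t$ by (3). We accept exactly if $\beta'(H)\le m+t$. ∎

Without joins, $\rho$ would be the clique cover number, and the third statement would hold by the theta function (see Pudlák 2003). With joins, the reductions above show that distinguishing $\alpha(G)>k$ from $\rho(G)\le k$ is equivalent to the canonical pair of extended resolution. Pudlák (2019) gave combinatorial descriptions of such pairs for bounded-depth Frege systems.

**Corollary 1** *Assume that Blum integers cannot be factored by polynomial-size circuits. Then no bound as in Theorem 3 exists, and no class of valid inequalities that contains all edge-projection cuts has a polynomial-time separation algorithm.*

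*Proof* Under this assumption, Frege systems, and hence extended resolution, do not have feasible interpolation (Bonet et al. 2000; see also Krajíček and Pudlák 1998). Weak automatability implies feasible interpolation (Pudlák 2003). This proves the first claim.

Suppose that a separation algorithm exists. For an integer $r$, the polytope
$$P_r=P_{STAB}(G)\cap\{x:x(V)\ge r+\tfrac12\}$$
is empty if $\alpha(G)\le r$. Otherwise it contains a copy of $P_{STAB}(G)$ scaled by $1/(2n)$ and has volume at least $(2n)^{-n}/n!$.

Run the ellipsoid method on $P_r$, using the inequality $x(V)\ge r+\frac12$ and the separation algorithm. Stop if neither cuts off the current center. If the run never stops in this way, it proves $P_r=\emptyset$ in polynomial time. This happens whenever $x(V)\le r$ belongs to the class. The least successful $r\le n$, or $n$ if there is none, is a bound as in the second statement of Theorem 3. ∎

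### 4.2 Branch & Cut and Extended Formulations

A *Branch & Cut proof* of $\alpha(G)\le k$ is a binary tree in which each inner node branches on a variable being 0 or 1. Each leaf carries a Chvátal–Gomory derivation of $0\ge1$ from the edge inequalities, the bounds $0\le x\le1$, the inequality $x(V)\ge k+1$ and the fixings on its path. Its *length* is the number of inequalities and its *size* is the number of bits.

The model includes mod-$k$ cuts of any rank. It also includes clique and odd-hole inequalities and local cuts of bounded support, since these have derivations of polynomial length.

**Theorem 4** *(a) If $1\le k\le n$ and $\alpha(G)\le k$ has a Branch & Cut proof of size $s$, then (7) is an edge-projection cut for all $t$ above a fixed polynomial in $n+s$.*

*(b) There are $\varepsilon>0$ and infinitely many graphs $H$ such that $x(V(H))\le\alpha(H)$ is an edge-projection cut, while every Branch & Cut proof of this bound has length at least $2^{|V(H)|^\varepsilon}$.*

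*Proof* (a) Put $x_v=\bigvee_iy_{i,v}$. From $F(G,k)$, Extended Frege derives the edge inequalities and $x(V)\ge k+1$ in polynomial size, by the counting method of Buss (1987). It polynomially simulates Chvátal–Gomory derivations (Cook et al. 1987). Thus each leaf yields the clause that excludes its fixings. Resolving these clauses along the tree refutes $F(G,k)$, and Theorem 2(b) applies.

(b) We use two results of Pudlák (1997).

- Let two linear systems $S_1$ and $S_2$ share only variables $p$, where increasing $p$ relaxes $S_1$ and tightens $S_2$. A Chvátal–Gomory refutation of their union yields a monotone real circuit of size polynomial in its length and the number of variables. On a 0/1 vector $p$, the circuit outputs 1 if $S_1$ has a 0/1 solution and 0 if $S_2$ has one.
- For a suitable $\ell=\ell(h)$, monotone real circuits that separate the $h$-node graphs with an $\ell$-clique from the $(\ell-1)$-colorable ones have size $2^{h^{\Omega(1)}}$.

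Let $F=F_1\wedge F_2$ be the usual clique–coloring formula, with $m$ clauses. The shared variables $p_e$ describe a graph on $h$ nodes. They occur positively in $F_1$, which describes an $\ell$-clique, and negatively in $F_2$, which describes an $(\ell-1)$-coloring. Composing the clique with the coloring gives the pigeonhole clauses. So $F$ has an extended resolution refutation of polynomial size (Cook 1976). By Proposition 1 and Lemma 2, for some $t=h^{O(1)}$ the graph $H=Z(F)^{(t)}$ has the edge-projection cut $x(V(H))\le m+t=\alpha(H)$.

Put the nodes of the cliques $K_C$ with $C\in F_2$ into group 2, and all other nodes into group 1. Let $S_i$ consist of the following constraints on group $i$:

- the bounds and the edge inequalities inside the group;
- the equations that fix $z$ and the ones to 1, and the zeros and default nodes to 0;
- $x(K_C)\ge1$ for $C\in F_i$;
- $x_w\le p_e$ for nodes $w$ labeled $p_e$, and $x_w\le1-p_e$ for nodes $w$ labeled $\neg p_e$.

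Every edge inequality of $H$, and also $x(V(H))\ge m+t+1$, is a sum of these constraints. If $F_i$ is satisfiable for a given $p$, then $S_i$ has a 0/1 solution: choose one true literal in each clause.

Consider a Branch & Cut proof. At each leaf, add every fixing to the system of its group and take the circuit provided by the first result. As in Dash (2005), we combine circuits along the tree. We use OR at a branching on group 1 and AND at a branching on group 2. By induction, the circuit at each tree node has the stated property for the fixings made so far. The circuit at the root therefore separates cliques from colorable graphs. The second result gives the lower bound. ∎

**Theorem 5** *There are $\varepsilon>0$ and infinitely many graphs $H$ with the following property. If a polytope $Q$ satisfies all edge-projection cuts of $H$ and $P_{STAB}(H)\subseteq Q\subseteq[0,1]^{V(H)}$, then every linear extended formulation of $Q$ has at least $2^{|V(H)|^\varepsilon}$ inequalities.*

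*Proof* Let $G$ be the line graph of $K_q$. Then $P_{STAB}(G)$ is the matching polytope, which is described by nonnegativity, the degree inequalities and the blossom inequalities (Edmonds 1965). Degree inequalities are clique inequalities of $G$, and each blossom inequality follows from them by one rounding step.

Apply Theorem 4(a) to the subgraphs induced by the supports of the blossom inequalities. For one value $t=q^{O(1)}$, all their padded versions are edge-projection cuts of $H=G^{(t)}$. Hence the face of $Q$ on which the ones are 1 and the zeros are 0 is the matching polytope. Its extension complexity is $2^{\Omega(q)}$ (Rothvoss 2017). ∎

### 4.3 Limits

Strongly projectable edges are rare in benchmark graphs. The remedy described by Rossi and Smriglio (2001) and Rebennack et al. (2011) is to delete edges until $\Gamma(u)\setminus\{v\}$ is a clique. We call the projection of such an edge $uv$ *restricted*. This restriction loses the strength established above, however much padding is used.

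**Theorem 6** *If (7) is an edge-projection cut obtained with restricted projections only, then the nodes of $G$ can be covered by $k$ cliques and at most $k$ further nodes. In particular, $k$ is at least half the clique cover number of $G$.*

*Proof* We maintain disjoint node sets $W$ and $P$ of the current graph. The nodes of $W$ carry distinct names from $V(G)$, and adjacent nodes of $W$ have adjacent names. The nodes of $P$ have no neighbors in $W\cup P$. Initially $W=V(G)$ and $P$ is the set of ones. Edge deletions preserve these properties.

Consider a restricted projection of $uv$, and let $K$ be the clique $(\Gamma(u)\cup\{u\})\setminus\{v\}$. Every deleted node other than $v$ lies in $K\cap\Gamma(v)$. Every false edge joins $K$ to $\Gamma(v)$.

*Case 1: $v\in P$.* Then $\Gamma(v)$ misses $W\cup P$. We remove $v$ from $P$.

*Case 2: $v\notin P$, and $K$ contains a node $p\in P$.* Then $p$ is the only node of $W\cup P$ in $K$. We remove $p$ from $P$. If $v\in W$, then $p$ is not adjacent to $v$ and survives the projection. Its new neighbors were neighbors of $v$. So $p$ can take the place and the name of $v$ in $W$.

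*Case 3: $K\cup\{v\}$ misses $P$.* We remove $K\cup\{v\}$ from $W$. The names lost form a clique of $G$ and at most one more node.

The properties are preserved in each case. The final complete graph contains either one node of $P$ and none of $W$, or no node of $P$ and a clique of names. Counting it, there are $k+t$ steps. Exactly $t$ of them remove a node of $P$ and lose no name. The other $k$ steps cover $V(G)$. ∎

The difference between the two rules is large even for $t=0$. If $\alpha(G)\le3$, any two disjoint sets may be joined. Joining according to the binary digits of the node numbers gives $\rho(G)\le\lceil\log_2n\rceil+1$. Alon (1994) constructed graphs with $\alpha(G)=2$ and theta number $\Omega(n^{1/3})$. On the corresponding graphs $G^{(0)}$, the full rule gives the bound $O(\log n)$, while the restricted rule gives only $\Omega(n^{1/3})$.

Finally, the full rule needs many ones on most graphs.

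**Proposition 4** *Let $G$ be a random graph with edge probability $1/2$, and let $k=\alpha(G)$. With probability tending to 1, the least $t$ for which (7) is an edge-projection cut lies between $\Omega(n/\log n)$ and $n^{O(\log n)}$.*

*Proof* With probability tending to 1, all cliques and stable sets have at most $2\log_2n$ nodes. Theorem 2(a) then gives the upper bound.

Let $q=O(\log n)$ be a prime with $q\ge300\ln n$. Index four disjoint sets of $q$ nodes by $\mathbb Z_q$. Any two of the $q^2$ quadruples $(i,i+j,i+2j,i+3j)$ share at most one node. So these quadruples are stable independently, each with probability $1/64$. Since $n^{4q}(63/64)^{q^2}\to0$, we may assume that any two disjoint sets of $2q$ nodes contain a stable set with two nodes in each.

Maintain a set $W\subseteq V(G)$ on which the current graph has only edges of $G$, starting with $W=V(G)$. When $e$ is projected, remove from $W$ the clique $D_e\cap W$ and the smaller of $A_e\cap W$ and $B_e\cap W$. By Theorem 1, fewer than $3q$ nodes are removed. The final complete graph contains fewer than $q$ nodes of $W$. Hence $k+t\ge n/(3q)$. ∎

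## 5 Conclusions

We have determined the strength of edge projection up to polynomial padding. The main findings are the following:

- On padded graphs, a single edge-projection cut is as strong as extended resolution. A superpolynomial lower bound on the padding would therefore be a superpolynomial lower bound for Extended Frege.
- The cuts can be exponentially stronger than Branch & Cut with Chvátal–Gomory cuts, and no small linear extended formulation implies all of them.
- If factoring Blum integers is hard, no polynomially separable class of valid inequalities contains all edge-projection cuts.
- A cut obtained by restricted projections improves the clique cover bound by a factor of at most two.

The last point suggests that solvers should also try strongly projectable edges for which neither neighborhood is a clique. Our construction further suggests keeping nodes of value 0 and 1 available during separation, since they can serve as padding. Whether either change pays off on benchmark graphs remains to be tested.
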